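# Chaos in Nonconvex $l_p$ Minimization under General Perturbations: The $N^{-1/2}$ Threshold for Penalized Least Squares with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonconvex $l_p$ minimization is called stable in compressed sensing because its reconstruction error is bounded in terms of the noise and the matrix perturbation. The sensitivity of the reconstruction itself is studied here. The setting is $l_p$-penalized least squares with $0<p<1$, an $M\times N$ Gaussian matrix with $M$ proportional to $N$, a signal of energy $O(N)$, and Gaussian noise and a penalty weight of fixed positive size.

The critical relative size of a Gaussian perturbation of the matrix is shown to be of order $N^{-1/2}$. A much smaller perturbation moves the global minimizer by $o(\sqrt N)$. A perturbation that is a large multiple of $N^{-1/2}$ moves it by a constant fraction of its norm, with probability as close to one as desired. The cause is that distant solutions compete with the minimizer at an objective gap of order one, although the objective is of order $N$. It follows that no polynomial of degree $o(N)$ in the data, with mean square $O(N)$, locates the minimizer to accuracy $o(\sqrt N)$. The results hold at every sampling ratio. The constants are not explicit.

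**Key words:** Compressed sensing, $l_p$ minimization, perturbation, multiplicative noise, disorder chaos, Kac–Rice formula

## CHAPTER 1: INTRODUCTION

Compressed sensing recovers a signal of length $N$ from $M$ linear measurements by exploiting sparsity [1, 2]. The standard decoder minimizes an $l_1$ norm. Chartrand [3] observed that fewer measurements suffice when it is replaced by $l_p$ with $p<1$.

A physical sensor never realizes its nominal matrix exactly. Herman and Strohmer [4] therefore analyzed $l_1$ decoding under *general perturbations*, which affect both the matrix and the measurements. İnce [5] carried this analysis over to $p<1$. His theorems place the global minimizer in a ball around the signal, and his experiments use a reweighted least squares iteration in its place.

Such bounds do not describe how the minimizer moves inside the ball. They leave open how precisely the matrix must be known before "the $l_p$ solution" is determined, and whether a stable algorithm can be computing it. This paper answers both questions for penalized least squares with noisy Gaussian measurements and $M$ proportional to $N$.

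### 1.1 Motivation and Outline

Chapter 2 reviews earlier work, fixes the model and collects basic estimates.

Chapter 3 shows that the minimizer has a distant competitor at an objective gap of order one (Theorem 3.1.1). An isolated minimizer would have to satisfy a scalar thresholding relation. Since $l_p$ thresholding has a jump, stationary points satisfying that relation turn out to be exponentially unlikely.

Chapter 4 derives the threshold $N^{-1/2}$ (Theorem 4.1.1) and its consequence for stable algorithms (Corollary 4.1.1). Two auxiliary lemmas are proved in the appendices.

## CHAPTER 2: NONCONVEX COMPRESSED SENSING WITH GAUSSIAN MEASUREMENTS

### 2.1 Earlier Work

Saab et al. [6] bounded the error of $l_p$ minimization under additive noise, and İnce [5] included multiplicative noise. Both use the restricted isometry property.

Finer descriptions for proportional $M$ and $N$ have come from the nonrigorous replica method. Kabashima et al. [7], Rangan et al. [8] and Zheng et al. [9] used the replica symmetric ansatz, which presumes a single dominant valley of the objective. Bereyhi et al. [10], Obuchi et al. [11] and Barbier et al. [12] studied the breaking of that symmetry in nonconvex sparse problems. Liu et al. [13] characterized fixed points of a message passing algorithm, which are stationary points of nonconvex objectives. I know of no earlier proof of competing valleys or chaos for the global $l_p$ minimizer in this regime.

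For spin glasses, Chatterjee [14] and Chen et al. [15] proved disorder chaos and the existence of multiple valleys. Those energies are Gaussian processes, which the present objective is not. Le Doussal et al. [16] predicted jumps of the Sherrington–Kirkpatrick ground state under field changes of order $N^{-1/2}$.

Several ideas below come from elsewhere:

- Removing one row or column is the cavity, or leave-one-out, method [17, 18].
- The contradiction in Chapter 3 is suggested by the negative entropy of the replica symmetric solution of a spin glass [17].
- Stationary points are counted as in [19, 20], and determinants are handled by concentration as in [21].
- Lemma A.1 is related to the second order Stein formula [22].
- The stability of low degree polynomials is used as in [23].

### 2.2 Notations and Symbols

The measurements are
$$y=\Phi x^0+w. \tag{2.1}$$
The $M\times N$ matrix $\Phi$ has independent $\mathcal N(0,1/M)$ entries and columns $\varphi_j$. The noise $w\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$. The reconstruction $\hat x$ is the global minimizer of
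$$H(x)=\tfrac12\|y-\Phi x\|^2+P(x),\qquad P(x)=\lambda\sum_j|x_j|^p. \tag{2.2}$$
This is the objective underlying the noisy iteration (4.49) of [5]. The symbol $P$ is also used for scalar arguments, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Standing assumptions.**

- The exponent $p\in(0,1)$ is fixed.
- $N\to\infty$ along any sequence, and $M/N\to\delta\in(0,\infty)$.
- The signal $x^0$ is deterministic with $\|x^0\|^2=O(N)$. It need not be sparse.
- The numbers $\sigma$ and $\lambda$ stay in a compact subset of $(0,\infty)$.

Constants $c,C>0$ may depend on these data and may change from line to line. "Tight" means bounded in probability.

For $x\in\mathbb R^N$ put
$$u(x)=x-x^0,\qquad r(x)=y-\Phi x,\qquad h(x)=\Phi^Tr(x),$$
$$\beta(x)=\|r(x)\|/\sqrt M,\qquad \tau(x)^2=\sigma^2+\|u(x)\|^2/M.$$
The argument is omitted when $x=\hat x$ or when $x$ is clear. The support of $\hat x$ is $S$.

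The matrix $G=(\sqrt M\Phi,\;w/\sigma)$ has independent standard normal entries. With $v(x)=(-u(x)/\sqrt M,\;\sigma)$ we have
$$r(x)=Gv(x),\qquad \|v(x)\|=\tau(x).$$
We write $H_G$ to show the dependence on $G$. The minimum of $H_G$ is locally Lipschitz in $G$, and its gradient is $rv^T$ wherever it exists. Stationarity gives $r\ne0$ when $y\neq0$, and the last entry of $v$ is $\sigma$. Thus $rv^T$ determines $\hat x$, and the minimizer is almost surely unique.

### 2.3 The Scalar Problem

For $\kappa>0$ define
$$b(\kappa)=\Big(\frac{2\lambda(1-p)}{\kappa}\Big)^{1/(2-p)},\qquad T(\kappa)=\frac{2-p}{2-2p}\,\kappa\, b(\kappa).$$
The function $b$ is strictly decreasing and $T$ is strictly increasing. The minimizer of
$$P(x)+\tfrac\kappa2x^2-\xi x \tag{2.3}$$
is $0$ if $|\xi|<T(\kappa)$. If $|\xi|>T(\kappa)$, it is the unique solution of $\kappa x+P'(x)=\xi$ with $|x|>b(\kappa)$. At $\xi=\pm T(\kappa)$ it jumps between $0$ and $\pm b(\kappa)$.

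Since $P''(b(\kappa))=-p\kappa/2$, the function
$$J_\kappa(x)=\max\{\kappa+P''(x),\;(1-p/2)\kappa\},\qquad x\neq0,$$
equals $\kappa+P''(x)$ for $|x|\ge b(\kappa)$.

A pair $(x_j,h_j)$ is called *$\kappa$-admissible* if either $x_j=0$ and $|h_j|<T(\kappa)$, or $|x_j|>b(\kappa)$. An admissible pair remains admissible when $\kappa$ increases.

### 2.4 Basic Estimates

Let $\mathsf n$ be the standard normal density.

**Lemma 2.4.1.** *Fix $x$. Given $r(x)$, the density of $h(x)$ is at most $\tau/\sigma$ times a product of normal densities of variance $\beta^2$. For every real $\kappa$, the joint density of $(r(x),h(x))$ is at most*
$$\frac\tau\sigma(2\pi\tau^2)^{-M/2}\exp\Big[M\Big(\frac{\kappa^2\tau^2}{2\beta^2}-\kappa\Big)\Big]\prod_{j=1}^N\frac1\beta\,\mathsf n\Big(\frac{h_j+\kappa u_j}{\beta}\Big). \tag{2.4}$$

*Proof.* We have $r\sim\mathcal N(0,\tau^2I)$. Given $r$, the vector $h$ is Gaussian with mean $-\beta^2u/\tau^2$ and covariance $\beta^2(I-uu^T/(M\tau^2))$. This covariance has determinant $\beta^{2N}\sigma^2/\tau^2$ and inverse $\beta^{-2}(I+uu^T/(M\sigma^2))$. The first claim follows.

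Put $z=(h+\kappa u)/\beta$ and $m=\kappa/\beta-\beta/\tau^2$. The quadratic form in the conditional density is
$$\|z-mu\|^2+\frac{\langle u,z-mu\rangle^2}{M\sigma^2}\ \ge\ \|z-mu\|^2+2m\langle u,z-mu\rangle-Mm^2\sigma^2=\|z\|^2-Mm^2\tau^2.$$
Now use $m^2\tau^2=\kappa^2\tau^2/\beta^2-2\kappa+\beta^2/\tau^2$. $\square$

**Lemma 2.4.2.** *There are constants $\alpha,R,b_1,c,C>0$ such that the following event $\Omega$ has probability tending to one.*

1. *$\|\Phi\|\le C$, $\|w\|\le C\sqrt N$, and $\|\Phi z\|\ge\|z\|/2$ for every $\alpha N$-sparse $z$.*
2. *Every $x$ with $H(x)\le H(0)+N$ lies in $\mathcal B=\{\|x\|\le R\sqrt N\}$.*
3. *$\|h\|_\infty\le C$. For $j\in S$, $|\hat x_j|\ge b_1$ and $h_j=P'(\hat x_j)$.*
4. *$cN\le|S|\le M$ and $c\le\beta\le C$.*

*Proof.* Item 1 is standard.

In item 2 we have $\|\Phi x\|\le C\sqrt N$ and $\sum|x_j|^p\le CN$. So at most $\alpha N$ entries exceed a large constant $K$ in modulus. The other entries have norm at most $K\sqrt N$, and item 1 then bounds the large entries.

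For item 3, fix a constant $\kappa_1\ge\|\Phi\|^2+1$. Optimality in one coordinate shows that $\hat x_j$ minimizes (2.3) with $\kappa=\kappa_1$ and $\xi=h_j+\kappa_1\hat x_j$. This gives $b_1=b(\kappa_1)$ and $\|h\|_\infty\le T(\kappa_1)$.

For item 4, fix $x\in\mathcal B$. Outside an event of probability $e^{-c_1N}$, we have $\beta(x)\ge\sigma/2$ and, by Lemma 2.4.1, at least $c_1N$ entries of $h(x)$ exceed $T(\kappa_1)+1$ in modulus. Here $c_1$ does not depend on $x$.

For any fixed $\epsilon>0$ and small enough $c$, the $cN$-sparse vectors of $\mathcal B$ have an $\epsilon\sqrt N$-net of size at most $e^{c_1N/2}$. The map $h$ is $C$-Lipschitz. Taking $\epsilon$ small, a union bound gives $\|h(x)\|_\infty>T(\kappa_1)$ for all these sparse vectors. Hence $|S|\ge cN$.

At least half of the nonzero entries of $\hat x$ are therefore bounded by a constant, and at these entries $|h_j|=|P'(\hat x_j)|\ge c$. Thus $\|r\|\ge c\sqrt N$. Also $\|r\|\le\|y\|$. Finally, $\Phi_S^T\Phi_S+\operatorname{diag}(P''(\hat x_j))\succeq0$ and $P''<0$, so $\Phi_S$ is injective and $|S|\le M$. $\square$

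On $\Omega$, both $\|\hat x\|^2$ and $H(\hat x)$ are of order $N$.

Put $f(G)=\min_{\mathcal B}H_G$. Inside the proofs, $\hat x$ is replaced off $\Omega$ by a measurable minimizer over $\mathcal B$. This changes no limiting probability and makes $v$ bounded.

## CHAPTER 3: COMPETING SOLUTIONS IN $l_{p<1}$ MINIMIZATION

### 3.1 Introduction

The gap to the best distant competitor is
$$\Delta(\eta)=\min\{H(x)-H(\hat x):\ \|x-\hat x\|\ge\eta\sqrt N\}.$$

**Theorem 3.1.1.** *Under the standing assumptions the following hold.*

*(a) For every $\theta>0$ there are $\eta,C>0$ such that $\limsup\mathbb P(\Delta(\eta)>C)\le\theta$.*

*(b) For every $\eta>0$ there is $C$ such that $\limsup\mathbb P(\Delta(\eta)\le\gamma)\le C\gamma$ for all $\gamma>0$.*

**Remark 3.1.1.** For $p=1$, convexity gives $H(x)-H(\hat x)\ge\frac12\|\Phi(x-\hat x)\|^2$. When $\delta>1$ the gap is then of order $N$. For $p<1$ it is of order one, even for large $\delta$.

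**Remark 3.1.2.** Part (a) rules out the single valley picture behind the replica symmetric ansatz. It does not measure the numerical error of replica symmetric formulas.

### 3.2 Counting Stationary Points

**Proposition 3.2.1.** *Let $\kappa_N\to\kappa\in(0,\infty)$, $\eta_N\to0$ and $c>0$. The probability that $\Omega$ and the following three conditions all hold is exponentially small in $N$.*

*(i) $|\beta/\tau-\kappa_N|<\eta_N$.*

*(ii) All but at most $\eta_NN$ pairs $(\hat x_j,h_j)$ are $\kappa_N$-admissible.*

*(iii) $\displaystyle\frac1M\sum_{j\in S}\frac1{J_{\kappa_N}(\hat x_j)}<\frac1\kappa-1-c$.*

*Proof.* Fix a support $S$ with $cN\le|S|\le M$. A minimizer with this support is a zero of $x_S\mapsto P'(x_S)-h_S(x)$. The Jacobian of this map is $D+\Phi_S^T\Phi_S$, where $D=\operatorname{diag}(P''(x_j))_{j\in S}$. Given $\Phi$, the vector $\Phi_S^Tw$ has a density. By Sard's theorem all zeros are almost surely nondegenerate.

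The Kac–Rice formula [24] expresses the expected number of zeros as the integral of the conditional absolute Jacobian determinant against the density of the field at zero. It bounds the probability in question by
$$\sum_S\int \mathbb E\big[\,|\det(D+\Phi_S^T\Phi_S)|\ \big|\ r(x)=r,\ h(x)=h\big]\ \pi_x(r,h)\ dx_S\,dh_{S^c}\,dr. \tag{3.1}$$
Here $\pi_x$ is the joint density of Lemma 2.4.1, $x_{S^c}=0$ and $h_S=P'(x_S)$. The domain is given by (i)–(iii), together with slightly relaxed versions of $x\in\mathcal B$ and of the bounds in items 3 and 4 of Lemma 2.4.2.

Put $z_j=(h_j+\kappa_Nu_j)/\beta$. By (2.4) and (i), uniformly on this domain,
$$\pi_x(r,h)\le(2\pi e\beta^2)^{-M/2}\,e^{-M(\kappa-1-\log\kappa)+o(N)}\prod_j\frac{\mathsf n(z_j)}\beta .$$
By Lemma B.1, which uses (ii) and (iii), there is $c'>0$ such that the conditional expectation in (3.1) is at most
$$e^{M(\kappa-1-\log\kappa)-c'N}\prod_{j\in S}J_{\kappa_N}(x_j).$$
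The terms $\kappa-1-\log\kappa$ cancel.

Fix $r$ and drop all restrictions except (ii). The remaining sum and integrals form a product measure. Its $j$th factor is $\beta^{-1}\mathsf n(z_j)\,dh_j$ on $\{x_j=0\}$, and $\beta^{-1}\mathsf n(z_j)J_{\kappa_N}(x_j)\,dx_j$ on $\{x_j\ne0\}$.

By Section 2.3, $\xi=h_j+\kappa_Nx_j$ maps the admissible pairs bijectively onto $\mathbb R\setminus\{\pm T(\kappa_N)\}$. On the nonzero branches $d\xi=J_{\kappa_N}dx_j$. So the admissible pairs have mass exactly one. The other pairs have mass at most $C$, since there either $x_j=0$ or $|x_j|\le b(\kappa_N)$. The total mass allowed by (ii) is therefore at most
$$\sum_{k\le\eta_NN}\binom NkC^k=e^{o(N)}.$$

Finally, the integral of $(2\pi e\beta^2)^{-M/2}$ over $\{r:c\le\beta\le C\}$ is $O(\sqrt M)$. Hence (3.1) is at most $e^{-c'N+o(N)}$. $\square$

### 3.3 Upper Bound on the Gap

*Proof of Theorem 3.1.1(a).* Suppose the claim fails. Along a subsequence there are then $\eta_N\to0$ and $C_N\to\infty$ with
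$$\mathbb P(\Delta(\eta_N)>C_N)\ge\theta>0.$$
We show that this contradicts Proposition 3.2.1.

**Step 1: A weight on the isolated instances.** Put
$$\tilde f(G)=\min\big\{\max(H_G(x),H_G(x')):\ x,x'\in\mathcal B,\ \|x-x'\|\ge2\eta_N\sqrt N\big\},$$
$$\Theta(G)=\min\{1,(\tilde f(G)-f(G))/C_N\}.$$
Then $\mathbb E\Theta\ge\theta-o(1)$. Let $\mathbb P^*=\Theta\,\mathbb P/\mathbb E\Theta$. Tightness under $\mathbb P$ implies tightness under $\mathbb P^*$, and $\tilde f-f\to\infty$ in $\mathbb P^*$-probability. By item 2 of Lemma 2.4.2, any random $x$ satisfies
$$H(x)-H(\hat x)\text{ tight}\quad\Longrightarrow\quad\|x-\hat x\|=o(\sqrt N)\text{ in }\mathbb P^*\text{-probability}. \tag{3.2}$$

Let $G'$ be obtained from $G$ in one of three ways:

- A uniformly chosen column $\varphi_j$ is replaced by an independent copy $\varphi_j'$.
- The first row of $G$ is replaced by an independent copy $g'$.
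- The noise is replaced by $\rho w-t\varphi$. Here $t$ is fixed, $\varphi\sim\mathcal N(0,I/M)$ is independent, and $\rho^2=1-t^2/(M\sigma^2)$.

In each case $(G,G')$ is exchangeable. For any $G$-measurable $x\in\mathcal B$, the difference $H_{G'}(x)-H_G(x)$ is bounded above by a tight variable. In the first case it equals
$$u_j(x)\langle\varphi_j-\varphi_j',r(x)\rangle+\tfrac12u_j(x)^2\|\varphi_j-\varphi_j'\|^2,$$
and $u(x),h(x),r(x)$ have norms $O(\sqrt N)$ on $\Omega$. In the second case it is at most $\frac12\langle g',v(x)\rangle^2$. In the third case we use $1-\rho=O(1/N)$ and the independence of $\varphi$.

Thus $f$ and $\tilde f$ increase by at most tight amounts. By exchangeability the same is true of their decrease. Hence in all three cases
$$\mathbb E|\Theta(G')-\Theta(G)|\to0. \tag{3.3}$$

Define
$$\kappa=\frac{\langle w,r\rangle}{M\sigma^2},\qquad\kappa_0=\frac\beta\tau .$$
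On $\Omega$, $\kappa$ is bounded and $\kappa_0$ lies in a compact subset of $(0,\infty)$. We pass to subsequences along which the tight variables used below converge in law under $\mathbb P^*$. The limits keep the same letters, and $\mathcal G$ is the $\sigma$-field generated by the limit of $(\beta,\tau,\kappa)$.

**Step 2: Removing a row gives $\kappa\le\kappa_0$.** Let $g$ be the first row of $G$. Let $x^\circ$ minimize over $\mathcal B$ the objective without that row. Put $v^\circ=v(x^\circ)$ and $\zeta=\langle g,v^\circ\rangle$. Comparing the two objectives gives
$$|r_1|\le|\zeta|,\qquad H(x^\circ)-H(\hat x)\le\zeta^2/2 .$$
Given the other rows, $\zeta$ is centered Gaussian with bounded variance $\|v^\circ\|^2$. So (3.2) applies to $x^\circ$. Consequently $(\beta,\tau,\kappa)$ can be approximated under $\mathbb P^*$ by variables independent of $g$. By (3.3), $\Theta$ can be approximated in the same way.

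Gaussian integration by parts shows that $\mathbb E_g[g(\nabla_gf)^T]$ is symmetric. Since $\nabla_gf=r_1v$, testing against $v^\circ$ and the last coordinate vector gives
$$\mathbb E_g\big[r_1\big(w_1\langle v,v^\circ\rangle-\sigma^2\zeta\big)\big]=0.$$
Multiply by the approximations of $\Theta$ and of a bounded continuous function of $(\beta,\tau,\kappa)$, and pass to the limit. All products are uniformly integrable because $|r_1|\le|\zeta|$. We obtain
$$\tau^2\,\mathbb E[w_1r_1\mid\mathcal G]=\sigma^2\,\mathbb E[r_1\zeta\mid\mathcal G].$$
In the same way $\mathbb E[\zeta^2\mid\mathcal G]=\tau^2$. Exchangeability of the rows gives $\mathbb E[w_1r_1\mid\mathcal G]=\sigma^2\kappa$ and $\mathbb E[r_1^2\mid\mathcal G]=\beta^2$. By the Cauchy–Schwarz inequality, $\tau^2\kappa\le\beta\tau$. So in the limit
$$\kappa\le\kappa_0\quad\text{almost surely}. \tag{3.4}$$

**Step 3: Removing a column gives the scalar problem.** Choose $j$ uniformly, and let the subscript $-j$ denote deletion of that coordinate. Put
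$$K(w')=\min_{\|x_{-j}\|\le R\sqrt N}\Big\{\tfrac12\|w'-\Phi_{-j}(x_{-j}-x^0_{-j})\|^2+P(x_{-j})\Big\}.$$
Let $r^\circ(w')$ be the residual of a minimizer, so that $\nabla K=r^\circ$ almost everywhere.

Fix $t$ and take $\rho$ as in Step 1. Changing $\hat x_j$ to $x_j^0+t$ raises $H$ by a tight amount. Replacing $w$ by $\rho w$ changes the objective by a tight amount, uniformly on the ball. Complete the minimizers for $w$, $\rho w-t\varphi_j$ and $w-t\varphi_j$ by the $j$th coordinates $x_j^0$, $x_j^0+t$ and $x_j^0+t$, respectively. Then (3.2) applies to all three, and their residuals are $r+o(\sqrt N)$ under $\mathbb P^*$.

Apply Lemma A.1 to $K$ as a function of $w/\sigma$, with $s=|t|/(\sigma\sqrt M)$. As the weight, use $\Theta$ evaluated after $\varphi_j$ has been replaced by an independent copy. This weight does not depend on $\varphi_j$. The hypotheses follow from (3.3), the preceding paragraph and the bounded moments of $\|r^\circ\|/\sqrt M$. The result is
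$$K(\rho w-t\varphi_j)-K(w)=-t\langle\varphi_j,r^\circ(w)\rangle+o(1)$$
in $\mathbb P^*$-probability. Inserting each of the last two minimizers into the other's objective gives
$$K(w-t\varphi_j)-K(\rho w-t\varphi_j)=(1-\rho)\langle w,r\rangle+o(1)=\tfrac12\kappa t^2+o(1).$$

Let $z=\sqrt M\langle\varphi_j,r^\circ(w)\rangle/\|r^\circ(w)\|$, using any fixed direction if $r^\circ(w)=0$. Then
$$K(w-t\varphi_j)-K(w)=-\beta zt+\tfrac12\kappa t^2+o(1). \tag{3.5}$$
The left side minus $\frac12\|\varphi_j\|^2t^2$ is concave in $t$, so (3.5) holds uniformly on compact sets of $t$. As in Step 2, $\Theta$ and $(\beta,\tau,\kappa)$ can be approximated by variables independent of $\varphi_j$. In the limit, $z$ is therefore standard normal and independent of $(\beta,\tau,\kappa,x_j^0)$.

On $\Omega$, for every $t$,
$$P(\hat x_j)+K(w-u_j\varphi_j)\le P(x_j^0+t)+K(w-t\varphi_j),$$
$$K(w-t\varphi_j)\le K(w-u_j\varphi_j)-h_j(t-u_j)+C(t-u_j)^2.$$
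Let $(X^0,X,U,h)$ be the limit of $(x_j^0,\hat x_j,u_j,h_j)$. By (3.5), almost surely
$$X\text{ minimizes (2.3) with }\xi=\beta z+\kappa X^0,\qquad h=\beta z-\kappa U. \tag{3.6}$$
In particular $\kappa>0$, since otherwise that objective is almost surely unbounded below.

**Step 4: The jump gives a strict inequality.** We have $\|r\|^2=\langle w,r\rangle-\langle u,h\rangle$. On $\Omega$ the variable $u_jh_j$ is bounded in $L^2$. Passing to the limit, and using Fatou's lemma for $u_j^2$, gives
$$\delta(\beta^2-\sigma^2\kappa)=-\mathbb E[Uh\mid\mathcal G],\qquad\mathbb E[U^2\mid\mathcal G]\le\delta(\tau^2-\sigma^2).$$
With (3.6), it follows that
$$\beta\,\mathbb E[zU\mid\mathcal G]\le\delta(\kappa\tau^2-\beta^2).$$

As a function of $z$, the variable $U$ has derivative $\beta\mathbf 1_{X\ne0}/J_\kappa(X)$, and in addition two upward jumps of size $b(\kappa)$. Each jump contributes a positive term in Gaussian integration by parts. Hence
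$$\mathbb E[zU\mid\mathcal G]>\beta\,\mathbb E\Big[\frac{\mathbf 1_{X\ne0}}{J_\kappa(X)}\Bigm|\mathcal G\Big].$$
Since $J_\kappa$ increases with $\kappa$, these inequalities and (3.4) give
$$\frac1\delta\,\mathbb E\Big[\frac{\mathbf 1_{X\ne0}}{J_{\kappa_0}(X)}\Bigm|\mathcal G\Big]<\frac{\kappa}{\kappa_0^2}-1\le\frac1{\kappa_0}-1. \tag{3.7}$$
By (3.4) and (3.6), the pair $(X,h)$ is also $(\kappa_0+\eta)$-admissible for every $\eta>0$.

We return to finite $N$. On $\Omega$ the entries of $\hat x$ lie in $\{0\}\cup\{|x|\ge b_1\}$, where the integrand in (3.7) is bounded and continuous. So there are $c>0$ and $\eta_N'\to0$, with $\eta_N'\ge1/N$, for which the following hold together with probability at least $c$:

- The event $\Omega$ occurs.
- All but at most $\eta_N'N$ pairs are $(\kappa_0+\eta_N')$-admissible.
- $M^{-1}\sum_{j\in S}1/J_{\kappa_0}(\hat x_j)<1/\kappa_0-1-c$.

This holds under $\mathbb P^*$, and so under $\mathbb P$ with a smaller constant.

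Divide the range of $\kappa_0$ into $O(N)$ intervals of length $1/N$. One of them carries probability at least $c/N$ of this event, after reducing $c$. Let $\kappa_N$ be its right endpoint plus $\eta_N'$, and take a convergent subsequence. Conditions (i)–(iii) of Proposition 3.2.1 then hold, with $3\eta_N'$ and $c/2$, with probability at least $c/N$. This is the required contradiction. $\square$

### 3.4 Lower Bound on the Gap

**Lemma 3.4.1.** *Let $Z$ be an independent copy of $G$, let $Q$ be a deterministic square matrix with $\|Q\|\le C$, and let $0\le s\le1$. Then $G'=G+sZQ$ satisfies*
$$\mathbb E[H_{G'}(\hat x)-f(G')]\le Cs^2N.$$

*Proof.* By independence, $\mathbb EH_{G'}(\hat x)\le\mathbb Ef(G)+Cs^2N$. The matrix $G'$ has the law of $G(I+s^2Q^TQ)^{1/2}$. This right multiplication changes the objective on $\mathcal B$ by at most $Cs^2\|G\|^2$. Hence $\mathbb Ef(G')\ge\mathbb Ef(G)-Cs^2N$. $\square$

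*Proof of Theorem 3.1.1(b).* We may assume that $\gamma$ is small. On $\Omega\cap\{\Delta(\eta)\le\gamma\}$, let $x$ attain $\Delta(\eta)$. Then
$$\|r(x)v(x)^T-rv^T\|_F\ge c\sqrt N$$
with $c$ depending on $\eta$. Indeed, the last column of this difference controls $r(x)-r$. Since $\|r\|\ge c\sqrt N$, the whole difference then controls $v(x)-v$.

Take $Q=I$ and $s=L\gamma/\sqrt N$ in Lemma 3.4.1. On the above event,
$$\mathbb E_Z[H_{G'}(\hat x)-f(G')]\ge\mathbb E_Z\big(H_{G'}(\hat x)-H_{G'}(x)\big)_+\ge cL\gamma-\gamma-CL^2\gamma^2.$$
For a large constant $L$ and small $\gamma$, this is at least $\gamma$. The left side is always nonnegative and has mean at most $CL^2\gamma^2$. So the event has probability at most $CL^2\gamma$. $\square$

## CHAPTER 4: $l_{p<1}$ MINIMIZATION UNDER SMALL GENERAL PERTURBATIONS

### 4.1 Introduction

The perturbed data are
$$A=\Phi+\varepsilon E,\qquad\hat y=y+\varepsilon'e,\qquad0\le\varepsilon'\le\varepsilon\le1. \tag{4.1}$$
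Here $E$ is distributed as $\Phi$, and $e\sim\mathcal N(0,I)$. They are independent of each other and of $(\Phi,w)$. Asymptotically, $\varepsilon$ is the relative perturbation in spectral norm used in [4, 5]. The purely multiplicative case $\varepsilon'=0$ is allowed. Let $\hat x_\varepsilon$ minimize $\frac12\|\hat y-Ax\|^2+P(x)$.

**Theorem 4.1.1.** *Under the standing assumptions and (4.1) the following hold.*

*(a) If $\varepsilon\sqrt N\to0$, then $\|\hat x_\varepsilon-\hat x\|/\sqrt N\to0$ in probability.*

*(b) For every $\theta>0$ there are $c,C>0$ such that, for all large $N$ and all $\varepsilon\in[C/\sqrt N,1]$,*
$$\mathbb P\big(\|\hat x_\varepsilon-\hat x\|\ge c\sqrt N\big)\ge1-\theta .$$

**Corollary 4.1.1.** *Under the standing assumptions, let $\Psi(\Phi,y)\in\mathbb R^N$ satisfy one of the following conditions.*

1. *Its entries are polynomials of degree $o(N)$ in the data, and $\mathbb E\|\Psi\|^2=O(N)$.*
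2. *$\|\Psi(\Phi,y)-\Psi(\Phi',y)\|\le L_N\sqrt N\,\|\Phi-\Phi'\|$ for all arguments, with $L_N=o(\sqrt N)$.*

*Then $\mathbb P(\|\Psi-\hat x\|\le\eta_N\sqrt N)\to0$ for every sequence $\eta_N\to0$.*

**Remark 4.1.1.** The constant $c$ in part (b) does not depend on $\varepsilon$. For $p=1$ and $\delta>1$, strong convexity gives instead $\|\hat x_\varepsilon-\hat x\|=O(\varepsilon\sqrt N)$ with high probability.

**Remark 4.1.2.** There is no conflict with the error bounds of [5, 6]. The constant $c$ depends on $\sigma$ and $\lambda$, and the minimizer can jump within an error ball.

**Remark 4.1.3.** The perturbed problem again satisfies the standing assumptions after rescaling. Put $a=\sqrt{1+\varepsilon^2}$. Then $\Phi-A/a^2$ is independent of $A$, so
$$\hat y=(A/a)(x^0/a)+w'.$$
Here $w'$ is white Gaussian noise, independent of $A$, with variance $\sigma^2+\varepsilon'^2+\varepsilon^2\|x^0\|^2/(a^2M)$. In the variable $ax$ the penalty weight is $\lambda a^{-p}$. In particular, Theorem 3.1.1 applies to the perturbed problem even without additive noise, provided $\varepsilon>0$ is fixed and $\|x^0\|^2$ is of order $N$.

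### 4.2 Unpredictability of the Minimizer

We first show that competing solutions almost always respond alike to a change of the data in one prescribed direction.

**Lemma 4.2.1.** *Let the data $(\Phi,y)$ move along a line with parameter $t$. Assume that either $y$ moves at unit speed, or $\Phi$ moves in a rank one direction of norm $M^{-1/2}$. Let $H_t$ be the objective, and let $I$ be the interval on which $\|\Phi\|\le C$ and $\|y\|\le C\sqr t N$. Fix $C_1,\eta>0$. Consider the set of $t\in I$ for which two points $x,x'\in\mathcal B$ are within $C_1$ of $\min_{\mathcal B}H_t$ and satisfy*
$$|\partial_tH_t(x)-\partial_tH_t(x')|\ge\eta\sqrt N.$$
*This set has Lebesgue measure $O(N^{-1/2})$, uniformly in the line.*

*Proof.* Put $F(t)=\min_{\mathcal B}H_t$. On $\mathcal B$ we have $\partial_t^2H_t\le C$, so $F(t)-Ct^2/2$ is concave. The interval $I$ has length $O(\sqrt N)$, and $|F'|=O(\sqrt N)$ near $I$.

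For $0<\ell\le1$, the function
$$2F(t)-F(t+\ell)-F(t-\ell)+C\ell^2$$
is therefore nonnegative, and its integral over $I$ is $O(\ell^2\sqrt N)$. At a point of the stated set it is at least $\eta\ell\sqrt N-2C_1$. To see this, use the point with the smaller slope at $t+\ell$ and the other point at $t-\ell$. Now take $\ell=(2C_1+1)/(\eta\sqrt N)$. $\square$

**Proposition 4.2.1.** *Let $(\Phi,y)$ satisfy the standing assumptions, and let $\Phi=\Phi_1+sE$. Suppose that $E$ has independent $\mathcal N(0,1/M)$ entries and is independent of a $\sigma$-field $\mathcal F$ for which $\Phi_1$ and $y$ are measurable. Suppose also that $s\to0$ and $s\sqrt N\to\infty$. Then every $\mathcal F$-measurable vector $x^\flat$ satisfies*
$$\mathbb P(\|\hat x-x^\flat\|\le\eta_N\sqrt N)\to0\qquad\text{for every }\eta_N\to0 .$$

*Proof.* Suppose this probability is at least $2\theta$ along a subsequence. Take $\eta$ and $C_1$ from Theorem 3.1.1(a) for this $\theta$.

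**Step 1: Prescribed directions.** Let $q\in\mathbb R^M$ and $d\in\mathbb R^N$ be nonzero and $\mathcal F$-measurable. Condition on $\mathcal F$ and on the part of $E$ orthogonal to $qd^T$. The coefficient of $qd^T/(\|q\|\|d\|\sqrt M)$ in $\Phi$ is then Gaussian with standard deviation $s$. The exceptional set of Lemma 4.2.1 has probability $O(1/(s\sqrt N))$, which tends to zero. Thus, with probability tending to one, all $x$ with $H(x)\le H(\hat x)+C_1$ satisfy
$$\langle r(x),q\rangle\langle x,d\rangle=\langle r,q\rangle\langle\hat x,d\rangle+o(N\|q\|\|d\|). \tag{4.2}$$

Next condition on $\Phi$ and $y/\|y\|$. The density of $\|y\|$ is proportional to $t^{M-1}e^{-(t-m)^2/2\sigma^2}$ for some $m$. For $t\ge c\sqrt N$ its logarithm has bounded second derivative, so the density is bounded there. On $\Omega$ we have $\|y\|\ge\|r\|\ge c\sqrt N$. Lemma 4.2.1 gives, for the same vectors $x$,
$$\langle r(x),y\rangle=\langle r,y\rangle+o(N). \tag{4.3}$$

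Let $r^\flat=y-\Phi_1x^\flat$, and let $d^\flat$ be $x^\flat$ with its entries clipped to $[-b_1,b_1]$. We use (4.2) for
$$(q,d)=(y,x^\flat),\quad(y,d^\flat),\quad(r^\flat,x^\flat).$$
With probability at least $\theta-o(1)$, the following hold together: the event $\Omega$, the bound $\|E\|\le C$, the relations (4.2) and (4.3), $\|\hat x-x^\flat\|=o(\sqrt N)$, and $\Delta(\eta)\le C_1$. Fix a sequence of such realizations. Up to errors of norm $o(\sqrt N)$,
$$x^\flat=\hat x,\qquad r^\flat=r,\qquad d^\flat=b_1\operatorname{sign}(\hat x).$$

**Step 2: A nearly stationary competitor.** Let $\tilde x$ attain $\Delta(\eta)$. With $\kappa_1$ from Lemma 2.4.2, let $x$ minimize
$$P(x)-\langle h(\tilde x),x-\tilde x\rangle+\tfrac{\kappa_1}2\|x-\tilde x\|^2 .$$
Then $H(x)\le H(\tilde x)-\frac12\|x-\tilde x\|^2$. So $\|x-\tilde x\|=O(1)$ and $H(x)\le H(\hat x)+C_1$. On the support $S'$ of $x$ we have
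$$|x_j|\ge b_1,\qquad\|h_{S'}(x)-P'(x_{S'})\|=O(1).$$
It remains to prove that $\|x-\hat x\|=o(\sqrt N)$, since this contradicts $\|\tilde x-\hat x\|\ge\eta\sqrt N$.

**Step 3: The residuals agree.** Homogeneity of $P$ gives $pP(x)=\langle h(x),x\rangle+o(N)$. Equivalently,
$$pH(x)=\langle r(x),y\rangle-(1-p/2)\|r(x)\|^2+o(N).$$
The same identity holds for $\hat x$. By (4.3),
$$\|r(x)\|^2=\|r\|^2+o(N),\qquad P(x)=P(\hat x)+o(N). \tag{4.4}$$

Since $\langle r,y\rangle=\|r\|^2+pP(\hat x)\ge cN$, the two instances of (4.2) with $q=y$ give
$$\langle x-\hat x,\hat x\rangle=o(N),\qquad\langle x-\hat x,\operatorname{sign}(\hat x)\rangle=o(N). \tag{4.5}$$
Since $\|\hat x\|^2\ge cN$, the third instance gives $\langle r(x),r\rangle=\|r\|^2+o(N)$. Together with (4.4), this yields
$$\|r(x)-r\|=o(\sqrt N),\qquad\|h(x)-h\|=o(\sqrt N).$$

**Step 4: The vectors agree.** On $S\cap S'$, the vectors $P'(x)$ and $P'(\hat x)$ differ by $o(\sqrt N)$ in norm. For each $L$, the function $P'$ has a Lipschitz inverse on $\{b_1\le|t|\le L\}$. Coordinates where $|x_j|$ or $|\hat x_j|$ exceeds $L$ contribute at most $CN/L$ to $\|x-\hat x\|_1$. Therefore
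$$\sum_{j\in S\cap S'}|x_j-\hat x_j|=o(N).$$

The second relation in (4.5) now gives $\sum_{S\setminus S'}|\hat x_j|=o(N)$. The second relation in (4.4) then gives $|S'\setminus S|=o(N)$. Hence $\|x-\hat x\|_1=o(N)$.

Outside its $\lfloor\alpha N\rfloor$ largest entries, $x-\hat x$ therefore has norm $o(\sqrt N)$. Also $\Phi(x-\hat x)=r-r(x)$ has norm $o(\sqrt N)$. Item 1 of Lemma 2.4.2 gives $\|x-\hat x\|=o(\sqrt N)$. $\square$

### 4.3 Derivation of the Threshold

*Proof of Theorem 4.1.1.* (a) We may assume $\varepsilon>0$. The perturbed residual is
$$\hat y-Ax=(G+\varepsilon ZQ)v(x),\qquad Z=(\sqrt ME,\,e),$$
where $Qv(x)=(-x/\sqrt M,\;\varepsilon'/\varepsilon)$. Such a linear map $Q$ exists with bounded norm, because $\sigma\ge c$ and $\|x^0\|^2=O(N)$.

By Remark 4.1.3 we may enlarge $R$ so that $\hat x_\varepsilon\in\mathcal B$ with probability tending to one. Lemma 3.4.1 shows that $\hat x$ exceeds the perturbed minimum by $o(1)$ in probability. Theorem 3.1.1(b), applied to the perturbed problem, gives the claim.

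(b) If the claim fails, there is a sequence with $\varepsilon\sqrt N\to\infty$ and $\eta_N\to0$ along which
$$\mathbb P(\|\hat x_\varepsilon-\hat x\|<\eta_N\sqrt N)>\theta.$$
Choose $s\le\varepsilon$ with $s\to0$ and $s\sqrt N\to\infty$. Write $\varepsilon E=\sqrt{\varepsilon^2-s^2}\,E_1+sE_2$, with independent copies $E_1,E_2$ of $E$. Let $\mathcal F$ be generated by $\Phi,w,e,E_1$. Proposition 4.2.1, applied to the rescaled problem of Remark 4.1.3 with $x^\flat=a\hat x$, gives a contradiction. $\square$

*Proof of Corollary 4.1.1.* Given $y$, the rows of $\Phi$ are independent Gaussian vectors with covariance
$$\frac1M\Big(I-\frac{x^0(x^0)^T}{\|x^0\|^2+M\sigma^2}\Big)\succeq\frac{c_0^2}MI$$
for a constant $c_0>0$. So we may write $\Phi=\Phi_2+c_0E$, with $E$ independent of $(\Phi_2,y)$. Put
$$\Phi'=\Phi_2+c_0\big(\sqrt{1-s^2}\,E+sE'\big),$$
where $E'$ is a further independent copy. Then $(\Phi',y)$ has the law of $(\Phi,y)$.

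For a polynomial of degree $D$, the Hermite expansion in $E$ gives
$$\mathbb E\|\Psi(\Phi',y)-\Psi(\Phi,y)\|^2\le2Ds^2\,\mathbb E\|\Psi\|^2 .$$
In the Lipschitz case the difference has norm $O(L_Ns\sqrt N)$ with high probability. In either case we can choose $s\to0$ with $s\sqrt N\to\infty$ so that the difference is $o(\sqrt N)$ in probability. Now apply Proposition 4.2.1 to $(\Phi',y)$ with $x^\flat=\Psi(\Phi,y)$. $\square$

## CHAPTER 5: CONCLUSION

The global minimizer of $l_p$-penalized least squares with $0<p<1$ has been studied for noisy Gaussian measurements with $M$ proportional to $N$.

Chapter 3 showed that the minimizer has a competitor at a distance comparable to its own norm and at an objective gap of order one. Chapter 4 showed that a relative precision of order $N^{-1/2}$ in the matrix is the threshold for reproducing the minimizer. It also showed that the two classes of stable algorithms in Corollary 4.1.1 cannot locate it. Such algorithms may still estimate the signal well or attain nearly optimal objective values.

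The proofs use the Gaussian law and the penalized form of the decoder. Constrained decoders, other matrix ensembles and explicit values of the constants are not treated.

## LIST OF REFERENCES

[1] D. L. Donoho. (2006). Compressed sensing. *IEEE Trans. Inform. Theory*, 52, 1289–1306.

[2] E. J. Candès, J. Romberg, and T. Tao. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 1207–1223.

[3] R. Chartrand. (2007). Exact reconstruction of sparse signals via nonconvex minimization. *IEEE Signal Process. Lett.*, 14, 707–710.

[4] M. A. Herman and T. Strohmer. (2010). General deviants: An analysis of perturbations in compressed sensing. *IEEE J. Sel. Topics Signal Process.*, 4, 342–349.

[5] T. İnce. (2012). *Nonconvex $l_p$ Minimization for Compressed Sensing under General Perturbations*. Ph.D. thesis, University of Gaziantep.

[6] R. Saab, R. Chartrand, and Ö. Yılmaz. (2008). Stable sparse approximations via nonconvex optimization. *Proc. ICASSP*, 3885–3888.

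[7] Y. Kabashima, T. Wadayama, and T. Tanaka. (2009). A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization. *J. Stat. Mech.*, L09003.

[8] S. Rangan, A. K. Fletcher, and V. K. Goyal. (2012). Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing. *IEEE Trans. Inform. Theory*, 58.

[9] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long. (2015). Does $\ell_p$-minimization outperform $\ell_1$-minimization? arXiv:1501.03704.

[10] A. Bereyhi, R. Müller, and H. Schulz-Baldes. (2017). Replica symmetry breaking in compressive sensing. arXiv:1704.08013.

[11] T. Obuchi, Y. Nakanishi-Ohno, M. Okada, and Y. Kabashima. (2018). Statistical mechanical analysis of sparse linear regression as a variable selection problem. arXiv:1805.11259.

[12] D. Barbier, C. Lucibello, L. Saglietti, F. Krzakala, and L. Zdeborová. (2024). The phase diagram of compressed sensing with $\ell_0$-norm regularization. arXiv:2408.08319.

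[13] S. X. Liu, T. Adhikari, and P. Pandit. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

[14] S. Chatterjee. (2009). Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

[15] W.-K. Chen, M. Handschy, and G. Lerman. (2018). On the energy landscape of the mixed even $p$-spin model. *Probab. Theory Related Fields*, 171.

[16] P. Le Doussal, M. Müller, and K. J. Wiese. (2010). Avalanches in mean-field models and the Barkhausen noise in spin-glasses. *EPL*, 91.

[17] M. Mézard, G. Parisi, and M. A. Virasoro. (1987). *Spin Glass Theory and Beyond*. World Scientific.

[18] N. El Karoui. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 170.

[19] A. J. Bray and M. A. Moore. (1980). Metastable states in spin glasses. *J. Phys. C*, 13, L469.

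[20] Z. Fan, S. Mei, and A. Montanari. (2021). TAP free energy, spin glasses and variational inference. *Ann. Probab.*, 49.

[21] G. Ben Arous, P. Bourgade, and B. McKenna. (2022). Exponential growth of random determinants beyond invariance. *Probab. Math. Phys.*, 3.

[22] P. C. Bellec and C.-H. Zhang. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49.

[23] D. Gamarnik, A. Jagannath, and A. S. Wein. (2020). Low-degree hardness of random optimization problems. *Proc. FOCS*.

[24] J.-M. Azaïs and M. Wschebor. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley, Chapter 6.

[25] V. A. Marchenko and L. A. Pastur. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR Sbornik*, 1, 457–483.

## APPENDIX A: DERIVATION OF THE LOCAL EXPANSION

**Lemma A.1.** *Let $g,Z$ be independent standard Gaussian vectors, and let $g'=\rho g+sZ$ with $\rho=\sqrt{1-s^2}$ and $s\to0$. Let $F$ be locally Lipschitz and let $\Theta$ take values in $[0,1]$. These functions may depend on $N$ and on randomness independent of $(g,Z)$. Assume that $s\|\nabla F(g)\|$ is bounded in $L^4$, and that*
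$$\mathbb E|\Theta(g')-\Theta(g)|\to0,\qquad s^2\,\mathbb E\big[\Theta(g)\|\nabla F(g')-\nabla F(g)\|^2\big]\to0 .$$
*Then $Y=F(g')-F(g)-s\langle\nabla F(g),Z\rangle$ satisfies $\mathbb E[\Theta(g)Y^2]\to0$.*

*Proof.* Put $V=s^2\mathbb E_Z\|\nabla F(g')-\nabla F(g)\|^2$. The Poincaré inequality gives $\operatorname{Var}_ZY\le V$. So it suffices to treat $B=\mathbb E_ZY$.

Let $\mathsf T_t$ be the Ornstein–Uhlenbeck semigroup, with $e^{-t}=\rho$. Then $t\le s^2$ for small $s$, and $B=\mathsf T_tF-F$. Integrate $F$ along the circular arc from $g$ to $g'$, on which position and velocity are independent standard Gaussian vectors. This shows that $B$ is bounded in $L^4$. Also,
$$s\|\nabla B\|\le\sqrt V+(1-\rho)s\|\nabla F\|.$$

Put $\tilde\Theta=\mathsf T_t\Theta$. Then $\tilde\Theta-\Theta\to0$ in $L^2$. Moreover,
$$s\|\nabla\tilde\Theta\|\le\big(\mathbb E_Z(\Theta(g')-\Theta(g))^2\big)^{1/2},$$
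and the right side tends to zero in $L^4$. Since $V$ is bounded in $L^2$, it follows that $s\nabla(\tilde\Theta B)\to0$ in $L^2$. Integration by parts gives
$$\mathbb E[\tilde\Theta B^2]=-\int_0^t\mathbb E\langle\nabla(\tilde\Theta B),\nabla\mathsf T_{t'}F\rangle\,dt'\le\|s\nabla(\tilde\Theta B)\|_{L^2}\,\|s\nabla F\|_{L^2}\to0 .$$
Hence $\mathbb E[\Theta B^2]\to0$. $\square$

## APPENDIX B: DERIVATION OF THE DETERMINANT BOUND

**Lemma B.1.** *There is $c'>0$ such that, for large $N$ and uniformly on the domain of (3.1),*
$$\mathbb E\big[\,|\det(D+\Phi_S^T\Phi_S)|\ \big|\ r,h\big]\le e^{M(\kappa-1-\log\kappa)-c'N}\prod_{j\in S}J_{\kappa_N}(x_j).$$

*Proof.* It suffices to consider an arbitrary sequence of points of the domain and to find a subsequence with a strictly negative exponential rate. The entries of $D$ are bounded. We may therefore assume that $M^{-1}\sum_{j\in S}\delta_{D_{jj}}$ converges to a finite measure $\nu$. By (ii) and (iii), $\nu$ is supported in $[-p\kappa/2,0]$ and
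$$\mathsf g(\kappa)<\frac1\kappa-1,\qquad\text{where }\ \mathsf g(\omega)=\int\frac{\nu(dt)}{t+\omega}. \tag{B.1}$$

**Removing the conditioning.** For $\epsilon>0$ put $\ell(t)=\frac12\log(t^2+\epsilon^2)$ and $F(B)=\operatorname{tr}\ell(W)$, where $W=D+B^TB$. Then $|\det W|\le e^{F(B)}$ and $\nabla F=2B\ell'(W)$. Since
$$\|B\ell'(W)\|^2=\|\ell'(W)(W-D)\ell'(W)\|\le C_\epsilon,$$
the function $F$ is $C_\epsilon\sqrt N$-Lipschitz in Frobenius norm.

Conditioning on $(r,h)$ fixes $Gv$ and $G^Tr$, because $\langle w,r\rangle=\|r\|^2+\langle u,h\rangle$. Conditionally, $G$ is a fixed matrix plus $\Pi_r\tilde G\Pi_v$. Here $\tilde G$ is standard Gaussian, and $\Pi_r,\Pi_v$ project onto the orthogonal complements of $r$ and $v$. The fixed matrix has Frobenius norm at most
$$\|r\|/\tau+\|G^Tr\|/\|r\|=O(\sqrt N).$$
Thus $\Phi_S$ is within mean Frobenius distance $O(1)$ of an unconditioned copy $\tilde\Phi_S$. Gaussian concentration gives
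$$\log\mathbb E[e^{F(\Phi_S)}\mid r,h]\le\mathbb EF(\tilde\Phi_S)+O_\epsilon(\sqrt N). \tag{B.2}$$

**The limiting spectrum.** We use the Marchenko–Pastur theorem with a deterministic additive term [25]. It states that the eigenvalue counting measure of $D+\tilde\Phi_S^T\tilde\Phi_S$, divided by $M$, converges to a compactly supported measure $\mu$. The transform $m(s)=\int(t+s)^{-1}\mu(dt)$ satisfies, for large $s$,
$$m(s)=\mathsf g(\omega),\qquad\omega=s+\frac1{1+m(s)} .$$
Since $\|\tilde\Phi_S\|$ has Gaussian tails, $M^{-1}\mathbb EF(\tilde\Phi_S)\to\int\ell\,d\mu$.

For $\omega>p\kappa/2$ put $s(\omega)=\omega-1/(1+\mathsf g(\omega))$. The Cauchy–Schwarz inequality gives $2\mathsf g'^2\le\mathsf g\,\mathsf g''$, so $s(\omega)$ is convex. It tends to infinity, and $s(\kappa)<0$ by (B.1). Hence it has a unique zero $\kappa_*>\kappa$, is negative on $[\kappa,\kappa_*)$, and has positive derivative near $[\kappa_*,\infty)$.

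The inverse function $\omega(s)$ is therefore real analytic on $(-s_0,\infty)$ for some $s_0>0$. So $m(s)=\mathsf g(\omega(s))$ continues analytically along this interval, with real values. By Stieltjes inversion, the left edge of the support of $\mu$ is at least $s_0$.

**The logarithmic integral.** With $k=\omega(s)-s=1/(1+m(s))$ we have, for $s\ge0$,
$$\int\log(t+s)\,\mu(dt)=\int\log(t+\omega(s))\,\nu(dt)+k-1-\log k .$$
Indeed, both sides have derivative $m(s)$, and their difference vanishes as $s\to\infty$. At $s=0$ this gives $\int\log t\,\mu(dt)=L(\kappa_*)$, where
$$L(\omega)=\int\log(t+\omega)\,\nu(dt)+\omega-1-\log\omega .$$
On $[\kappa,\kappa_*)$ we have $L'(\omega)=\mathsf g(\omega)+1-1/\omega<0$. Therefore
$$\int\log t\,\mu(dt)<L(\kappa)=\kappa-1-\log\kappa+\lim\frac1M\sum_{j\in S}\log J_{\kappa_N}(x_j).$$
Taking $\epsilon$ small in (B.2) completes the proof. $\square$
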